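# Layering over a physical black box: the streaming capacity of a lossy pipe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Mitter and Sahai proved that a channel known only to deliver an i.i.d. source within distortion $D$ carries bits reliably at all rates below $R_X(D)$. Their code is chosen anew for each block-length. In this paper, the channel is physical, that is, causal and never restarted. One random code, without feedback, must deliver the first $nR$ bits of a stream by time $n$, with error probability tending to zero. The best guaranteed rate is called the streaming capacity. For every finite i.i.d. source and every distortion level strictly between the extremes, it is shown to be positive and strictly smaller than $R_X(D)$. The loss occurs even on a single known channel. The streaming capacity is found exactly for uniform sources with Hamming distortion and for the Gaussian source with squared error. As $D\to0$, it is $1-\sqrt{8D/\ln2}+o(\sqrt D)$ for fair bits and $\frac12\log\frac1{eD}+o(1)$ for the unit Gaussian source. For other finite sources, upper and lower bounds are given.

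## 1. Introduction

In [1], a channel is treated as a black box. The only thing known about it is that, for each large $n$, it reproduces $n$ letters of the i.i.d. $X$ source within distortion $D$ with high probability. A random code layered above the box is shown to achieve every rate below the rate-distortion function $R_X(D)$. It is concluded that a lossy pipe and a bit pipe are equivalent building blocks.

It is also remarked in [1] that a physical channel is causal and nested across block-lengths. Such a channel is switched on once, and its guarantee concerns the initial segments of a single run. The code of [1] is not nested: it has to be told when the receiver will decode. This suggests the following question.

*If the lossy pipe is physical, can it be turned into a bit pipe which also works in a single run, and at what rate?*

Sending one block code after another does not achieve $R_X(D)$. The box may behave perfectly for a long time, and then spend the distortion it has saved on a stretch whose length is proportional to the elapsed time.

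Let $C(D)$ be the supremum of the rates $R$ at which the first $nR$ bits of a stream can be delivered by time $n$ over all such boxes. Random codes are permitted and there is no feedback. The following will be proved, for distortion levels strictly between the extremes.

- For every finite i.i.d. source, $C(D)\ge S(D)>0$, where $S$ is defined by single-letter superposition constraints (Theorem 1).
- For every finite i.i.d. source, $C(D)<R_X(D)$. One channel, known to both ends, already forces a loss (Theorem 3). Thus the equivalence of the two pipes fails for streams.
- For uniform sources with Hamming distortion, and for the Gaussian source with squared error, $C(D)=S(D)$ (Theorem 4).
- For fair bits and for the Gaussian source, $C(D)$ is given by a scalar differential equation (Theorem 5). For fair bits, $C(D)/R_X(D)\to1/4$ as $D\to1/2$. For the Gaussian source, the loss tends to exactly half a nat per sample as $D\to0$.

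In the conference version [2] of [1], the guarantee is imposed on every window of time, and a stream is sent by repeating a block code. The guarantee of [1], which is the one used here, constrains initial segments only.

The closest earlier work is that of Efremenko and Zamir [3]. They impose the same delivery requirement on deterministic binary codes, with a fraction $\varepsilon/2$ of worst-case errors. For small $\varepsilon$, they place the best rate between $1-O(\sqrt{\varepsilon\log\log(1/\varepsilon)})$ and $1-\Omega(\sqrt\varepsilon)$. The observation that having no fixed length costs a square root is theirs. Their adversary knows the whole code, so their converse does not cover random codes. The binary result here is an exact capacity at every noise level, and its converse applies to their codes too (Section 8).

Streams with shared randomness and adversarial noise are studied in [4], where the decodable fraction of the stream is optimized at an unspecified constant rate. In [5], the rate is adapted to an unmodelled channel by means of feedback.

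Several tools are borrowed. Superposition against an unknown noise level is the broadcast approach of [6], [7]. Placing one message in different layers of consecutive blocks is sliding-window superposition coding [8]. The auxiliary variables in the converse follow Gallager's treatment of degraded broadcast channels [9]. Lemma 2 is the argument of Wyner and Ziv [10] and of Bergmans [11].

## 2. Outline of the paper

Section 3 contains the definitions. The stream code is constructed in Section 4. Section 5 gives a converse and deduces that there is always a loss. In Section 6, the two bounds are shown to meet for uniform and Gaussian sources. Section 7 treats the unicast multi-user setting, Section 8 gives an application to deterministic codes, and Section 9 concludes.

## 3. Basic notation and definitions

Logarithms are to base 2, $h$ is the binary entropy function, and $a*\delta=a(1-\delta)+(1-a)\delta$.

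*Sources.* Except where the Gaussian source is named, $\mathbb X$ and $\mathbb Y$ are finite and $p_X$ is strictly positive. The distortion $d:\mathbb X\times\mathbb Y\to[0,\infty)$ satisfies $\min_y d(x,y)=0$ for every $x$. Throughout,
$$0<D<D_{\max}\triangleq\min_y E\,d(X,y),$$
so that $R_X(D)>0$. A *test channel* $V$ is a transition probability from $\mathbb X$ to $\mathbb Y$. Its expected distortion under $p_X$ is denoted by $d(V)$.

*Physical channels.* A physical channel is a sequence of transition probabilities $c(y_t|x^t,y^{t-1})$, $t\ge1$. Given $\omega_n\to0$, let $\mathbb A(\omega)$ be the set of physical channels which, with i.i.d. $X$ input, satisfy
$$\Pr\Big(\sum_{t\le n}d(X_t,Y_t)>nD\Big)\le\omega_n\quad\text{for all }n.\tag{1}$$
A channel in some $\mathbb A(\omega)$ is said to directly communicate $X$ within distortion $D$.

*Stream codes.* The two ends share randomness $\Sigma$, independent of the bits and of the channel. The encoder maps $\Sigma$ and an infinite bit sequence to an infinite input sequence. It may read ahead in the bit sequence, but it does not see the channel output. At time $n$, the decoder estimates the first $\lfloor nR\rfloor$ bits from $(Y^n,\Sigma)$.

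The code achieves rate $R$ over a set of channels if the probability that this estimate is wrong tends to zero, uniformly over the set and over bit sequences. The *streaming capacity* $C(D)$ is the supremum of the rates which can be achieved over $\mathbb A(\omega)$ for every $\omega$.

*Chains.* A chain is a sequence $U_0,\dots,U_K$, jointly distributed with $X$, in which each $U_{k-1}$ is a function of $U_k$. Let $U_{-1}$ be constant. With $Y$ generated from $X$ alone through $V$, denote
$$I_k(V)\triangleq I(U_k;Y|U_{k-1}).$$
Three facts will be used.

- $I_k(V)$ is continuous and convex in $V$, and does not increase when $V$ is degraded.
- Chains can be *mixed*. One of finitely many chains is selected by an index independent of $X$, and the index is adjoined to every $U_k$. This averages the functions $I_k$.
- A chain can be made finite-valued with an arbitrarily small change in the functions $I_k$. Replace $U_k$ by the list of finely quantized posteriors of $X$ given $U_0,\dots,U_k$. Then $H(Y|U_k)$ changes little, uniformly in $V$, by uniform continuity of entropy.

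*Staircases.* A staircase of slope $b>0$ and height $\delta_0$ is a chain $U_0,\dots,U_L$ together with levels $\delta_0\ge\dots\ge\delta_L\ge\delta_{L+1}=0$ such that, for every $l\le L$,
$$I_l(V)\ge b(\delta_l-\delta_{l+1})\quad\text{whenever }d(V)\le\delta_l.\tag{2}$$
Define
$$S(D)\triangleq\sup_{\text{staircases}}b(\delta_0-D).$$
If $d(V)\le\delta$, the layers with $\delta_l\ge\delta$ together carry at least $b(\delta_0-\delta)$ through $V$. Hence $S(D)\le R_X(D)$. The single layer $U_0=X$ gives $S(D)\ge(1-D/\delta)R_X(\delta)>0$ for $D<\delta<D_{\max}$. Being convex and finite, $S$ is continuous on $(0,D_{\max})$.

*Blocks.* For $\theta\in(0,1)$, time is cut into blocks. Block $i$ has length $\ell_i=\lceil\theta^{-i}\rceil$ and ends at $n_i=\ell_1+\dots+\ell_i$. As $j\to\infty$,
$$\ell_{j-k}/\ell_j\to\theta^k,\qquad \ell_{j-k}/n_j\to w_k\triangleq(1-\theta)\theta^k.$$
For a given $K\ge1$, let $\pi_k=w_k$ for $k<K$ and $\pi_K=\theta^K$. The $\pi_k$ sum to one.

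*Minimax theorem* [12]. If $\mathbb F$ is a convex set of continuous convex functions on a compact convex set, then $\min_x\sup_{f\in\mathbb F}f(x)=\sup_{f\in\mathbb F}\min_xf(x)$.

## 4. Basic theorem

### 4.1 Basic theorem and its proof

**Theorem 1.** *Let $X$ be a finite source and $R<S(D)$. There is a stream code which achieves rate $R$ over $\mathbb A(\omega)$ for every $\omega$. For every bit sequence, the channel input is i.i.d. $X$.*

A piece of the stream which is due at time $n_j$ will be spread over the blocks $j-K,\dots,j$. The box may treat these blocks differently. The following lemma supplies layers which are good however it divides its distortion among them.

**Lemma 1.** *Let a finite-valued staircase of slope $b$ and height $\delta_0$ be given, along with $\theta$, $K$ and $D'>0$. There is a finite-valued chain $U_0,\dots,U_K$ such that*
$$\sum_{k=0}^K w_k\,d(V_k)\le(1-\theta^{K+1})D'\quad\Longrightarrow\quad\sum_{k=0}^K\theta^kI_k(V_k)\ge b(\delta_0-D').$$

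*Proof.* Denote the chain of the staircase by $\tilde U_0,\dots,\tilde U_L$. First fix $V_0,\dots,V_K$ satisfying the hypothesis. Let $e_k=\min_{i\le k}d(V_i)$. Let $l(k)$ be the largest $l\le L$ with $\delta_l\ge e_k$, or $-1$ if there is none. Then $l(\cdot)$ is nondecreasing, so $U_k=\tilde U_{l(k)}$ is a chain. Put $l(-1)=-1$ and
$$r_k=b(\delta_0-\delta_{l(k)+1}).$$
Thus $r_{-1}=0$, and $r_k\ge b(\delta_0-e_k)$ for $k\ge0$.

If $l(k)>l(k-1)$, then $d(V_k)=e_k$. The chain rule and (2) therefore give $I_k(V_k)\ge r_k-r_{k-1}$ for every $k$. Summing by parts,
$$\sum_k\theta^kI_k(V_k)\ge\sum_k\pi_kr_k\ge b\Big(\delta_0-\sum_k\pi_ke_k\Big).$$
Since $e_K$ is the smallest of the $e_k$,
$$\sum_k\pi_ke_k=\sum_kw_ke_k+\theta^{K+1}e_K\le\frac{\sum_kw_ke_k}{1-\theta^{K+1}}\le D'.$$

Thus, for each admissible $(V_k)$, one of finitely many chains attains the bound. The admissible $(V_k)$ form a compact convex set. By the minimax theorem, one mixture of these chains attains the bound for all of them. ∎

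*Proof of Theorem 1.* Choose a finite-valued staircase, $D'>D$, $\theta,\gamma\in(0,1)$ and $R'$ such that
$$R<\theta R',\qquad R'<\rho\triangleq(1-\gamma)b(\delta_0-D').$$
Choose $K$ with $(1-\theta^{K+1})D'>D$, and take the chain of Lemma 1.

A thin extra layer is needed to stop error propagation. Using an independent coin, let $Z$ equal $X$ with probability $\gamma$ and an erasure symbol otherwise. Put $\bar U_{-1}=Z$ and $\bar U_k=(Z,U_k)$. For every test channel $V$,
$$I(Z;Y)=\gamma I(X;Y),\qquad I(\bar U_k;Y|\bar U_{k-1})=(1-\gamma)I_k(V).\tag{3}$$

Cut the bit sequence into pieces $M_j$ of $\lfloor R'\ell_j\rfloor$ bits. Choose $P$ with $\rho'\triangleq\gamma R_X(D/(1-\theta^P))>0$. Group $s$ consists of the blocks $sP+1,\dots,(s+1)P$. Its length is $L_s\sim(1-\theta^P)n_{(s+1)P}$. Its *header* is $H_s=(M_1,\dots,M_{sP-Q})$, which is empty if $sP\le Q$. Fix $Q$ so large that $H_s$ has at most $\rho'L_s/2$ bits for all large $s$.

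*Codebook generation:* The following draws are made independently.

- For each $s$ and each value of $H_s$, a word covering group $s$ is drawn i.i.d. $Z$. This is layer $-1$.
- For each block $i$ of group $s$, each $k=0,\dots,K$ and each value of $(H_s,M_i,\dots,M_{i+k})$, a layer-$k$ word covering block $i$ is drawn letter by letter from $p_{\bar U_k|\bar U_{k-1}}$. The conditioning word, called its parent, is the layer-$(k-1)$ word of $(H_s,M_i,\dots,M_{i+k-1})$.

*Encoding:* The input in block $i$ is drawn letter by letter from $p_{X|\bar U_K}$, given the true layer-$K$ word. The true letters $(\bar U_{K,t},X_t)$ are then i.i.d. over all $t$.

*Decoding:* At time $n$, let $s$ be the last complete group and $j^*$ the last complete block. First choose the value of $H_s$ whose word has the largest empirical mutual information with the output on group $s$. Then, for $j=sP-Q+1,\dots,j^*$ in turn, choose the value of $M_j$ which maximizes the score
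$$\sum_{k=0}^K\ell_{j-k}\,\hat I(\bar u_k;y|\bar u_{k-1}).$$
The $k$th term is an empirical conditional mutual information computed on block $j-k$. The words in this score depend only on $M_j$ and earlier pieces, and their parents depend only on earlier pieces.

*Error analysis:* There are at most $2P+Q$ decoding steps. It suffices to show that each step, supplied with the true earlier pieces, fails with probability tending to zero.

The channel sees only its input. Given the inputs and outputs, the true letters $\bar U_{K,t}$ are therefore independent, with laws $p_{\bar U_K|X}(\cdot|X_t)$. Consider a block or a group, and let $V$ be the empirical conditional distribution of output given input on it. By Chebyshev's inequality, the joint type of $(\bar U_K,X,Y)$ there differs from $p_{\bar U_KX}\times V$ by $o(1)$ in probability. This holds uniformly over channels.

Let $V_k$ be this empirical channel on block $j-k$. By (1) at time $n_j$, with probability tending to one, $\sum_kw_kd(V_k)\le D+o(1)$. By Lemma 1 and (3), the true $M_j$ then scores at least $(\rho-o(1))\ell_j$.

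Given the parents, the words of a wrong value of $M_j$ are independent of the output and of each other. By the method of types [13], such a word forms a prescribed joint type with its parent and the output with probability at most $2^{-\ell_{j-k}\hat I}$. A wrong value therefore scores at least $\tau$ with probability at most $\mathrm{poly}(n_j)2^{-\tau}$. Take $\tau=\ell_j(R'+\rho)/2$. The union bound over $2^{R'\ell_j}$ values tends to zero.

For the header, (1) bounds the distortion per letter on group $s$ by $D/(1-\theta^P)+o(1)$. By (3), the true word has empirical mutual information at least $\rho'-o(1)$. The same union bound applies, with $\tau=3\rho'L_s/4$.

Finally, at least $R'n_{j^*}-j^*$ bits are decoded, and $n<n_{j^*+1}\sim n_{j^*}/\theta$. For large $n$, these include the first $\lfloor nR\rfloor$ bits. ∎

### 4.2 Comments

The argument is a black-box, behavioral one in the sense of [1]. Only (1) is used, and the input has exactly the law of the source. Channel resource consumption is therefore unchanged.

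Each piece is first sent in a fine layer, and moves to coarser layers as its deadline approaches. The headers are needed because the $\omega_n$ need not be summable, so the box may break its guarantee infinitely often.

## 5. Failure of source-channel separation for streams

### 5.1 A converse

**Theorem 2.** *Let $X$ be a finite source. Let $V_0,\dots,V_K$ be test channels such that $V_{k-1}$ is a degraded version of $V_k$ and $d(V_{k-1})\ge d(V_k)$. Suppose that $D_0\triangleq\sum_k\pi_kd(V_k)<D$. Then there is a physical channel which directly communicates $X$ within distortion $D$, and over which no stream code achieves a rate above*
$$\Psi\triangleq\sup_{\text{chains}}\ \sum_{k=0}^K\theta^kI_k(V_k).$$

*Proof.* *The channel:* For each block $i$, fix a type $p_i$ of length $\ell_i$, with $p_i\to p_X$. A causal filter turns the input into a sequence $\tilde X$ of type exactly $p_i$ on block $i$. It copies the input until a letter would exceed its quota, and then completes the block with the unused letters in a fixed order.

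For each $t$, generate $Y_{K,t}$ from $\tilde X_t$ through $V_K$. Generate $Y_{K-1,t},\dots,Y_{0,t}$ by successive degradation, with fresh noise for each $t$. Put $Y_{k,t}=Y_{K,t}$ for $k>K$.

Fix $P>K$. At the start, the channel draws a phase $J$ uniformly from $\{0,\dots,P-1\}$. At a time $t$ in block $i$, it outputs $Y_{k,t}$ with $k=(J-i)\bmod P$. This channel is physical.

*The guarantee:* With i.i.d. $X$ input, the law of large numbers shows that the filter alters $o(n)$ of the first $n$ letters in expectation. It can therefore be ignored.

Let $g_j(t)=d(V_k)-d(V_K)$ if $t$ lies in block $j-k$ with $0\le k<K$, and $g_j(t)=0$ otherwise. Given $J$, the distortions at different times are independent, with means
$$d(V_K)+\sum_{j\equiv J\ (\mathrm{mod}\ P)}g_j(t).$$
On $[1,n_j]$, the function $g_j$ is nondecreasing and has average $D_0-d(V_K)+o(1)$. Hence
$$\sum_{t\le n}g_j(t)\le\big(D_0-d(V_K)+o(1)\big)\min(n,n_j).$$
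This sum vanishes unless $n_{j-K}<n$. If $j$ is the largest such index congruent to $J$, the others satisfy $n_{j-rP}\le(1+o(1))\theta^{rP-K}n+O(\log n)$ for $r\ge1$. The mean distortion per letter up to time $n$ is thus at most
$$D_0\Big(1+\frac{\theta^{P-K}}{1-\theta^P}\Big)+o(1).$$
For large $P$ this is below $D$, and (1) follows from Chebyshev's inequality.

*The rate bound:* Let a code achieve rate $R$, and let the bits be independent and fair. Let $M_j$ consist of the bits numbered $\lfloor Rn_{j-1}\rfloor+1,\dots,\lfloor Rn_j\rfloor$. Write $i(t)$ for the block containing $t$, and define
$$A_{j,t}=\Big(\Sigma,\ M_1,\dots,M_j,\ \big(Y_{k,t'}:t'<t,\ 0\le k\le j-i(t')\big)\Big).$$
Then $A_{j-1,t}$ is a function of $A_{j,t}$. Given $\tilde X_t$, the variables $(A_{j,t})_j$ are independent of $(Y_{k,t})_k$. None of these variables depends on $J$.

The event $J\equiv j$ has probability $1/P$, so the error probability at time $n_j$ tends to zero conditionally on it as well. On this event, the output up to time $n_j$ is part of the collection $(Y_{k,t}:t\le n_j,\ k\le j-i(t))$. By degradedness, $Y_{j-i(t),t}$ is sufficient for the members of this collection at time $t$. Fano's inequality and the chain rule in $t$ give
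$$(R-o(1))\,\ell_j\le\sum_{t\le n_j}I\big(A_{j,t};Y_{j-i(t),t}\,\big|\,A_{j-1,t}\big).$$
Divide by $\ell_j$, sum over $j\le N$, and collect the terms by block. Since $\ell_i/\ell_{i+k}\le(1+\theta^i)\theta^k$,
$$N(R-o(1))\le\sum_{i\le N}\frac{1+\theta^i}{\ell_i}\sum_{t:\,i(t)=i}\ \sum_{k\ge0}\theta^k\,I(A_{i+k,t};Y_{k,t}|A_{i+k-1,t}).\tag{4}$$
The terms with $k\ge K$ sum to at most $\theta^KI(\tilde X_t;Y_{K,t}|A_{i+K-1,t})$.

Let $T$ be uniform on block $i$ and independent of everything else. Put $U_k=(T,A_{i+k,T})$ for $0\le k<K$, and $U_K=(U_{K-1},\tilde X_T)$. This is a chain for the input $\tilde X_T$, whose law is $p_i$. The $i$th summand of (4) is therefore at most $(1+\theta^i)\Psi(p_i)$, where $\Psi(p)$ denotes $\Psi$ with input law $p$.

Adjoining a time-sharing index to $U_0$ shows that $\Psi(p)$ is concave. It is thus continuous at the interior point $p_X$. Dividing (4) by $N$ and letting $N\to\infty$ gives $R\le\Psi$. ∎

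**Theorem 3.** *For every finite source and $0<D<D_{\max}$, there is a physical channel which directly communicates $X$ within distortion $D$, and over which the rates of stream codes are bounded by a number less than $R_X(D)$. In particular, $0<C(D)<R_X(D)$.*

*Proof.* Take $K=1$, $\theta$ close to 1, and $D'=D-2(1-\theta)^2D_{\max}$. Let $V_1$ attain $R_X(D')$. Let $V_0$ keep the output of $V_1$ with probability $\theta$, and otherwise output a letter attaining $D_{\max}$. Then
$$D_0\le D'+(1-\theta)^2D_{\max}<D.$$
By convexity, $I_0(V_0)\le\theta I_0(V_1)$. Hence $\Psi\le\theta R_X(D')$.

Since $R_X$ is convex and $D>0$, $R_X(D')\le R_X(D)+O((1-\theta)^2)$. Therefore $\Psi<R_X(D)$ for $\theta$ close to 1. Positivity of $C(D)$ follows from Theorem 1. ∎

### 5.2 Comments

A separation architecture for streams reproduces $X^n$, at time $n$, from the first $\lfloor nR\rfloor$ bits delivered by a stream code. The converse to the rate-distortion theorem forces $R\ge R_X(D)$. Over the channel of Theorem 3 no such architecture exists, although sending the source uncoded meets the guarantee.

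This does not contradict [1]. For each decoding time announced in advance, the same channel supports every rate below $R_X(D)$.

## 6. The streaming capacity for uniform and Gaussian sources

### 6.1 Some notation

Two cases are considered. The definitions of Section 3 apply verbatim to the second.

- **(H)** $X$ is uniform on $q\ge2$ letters and $d$ is the Hamming distortion. $W_\delta$ is the $q$-ary symmetric channel with error probability $\delta$, and $D_{\max}=1-1/q$.
- **(G)** $X$ is standard Gaussian and $d(x,y)=(x-y)^2$. $W_\delta$ outputs $(1-\delta)X+\sqrt{\delta(1-\delta)}\,N$, with $N$ an independent standard Gaussian, and $D_{\max}=1$.

In both cases $d(W_\delta)=\delta$ for $0\le\delta\le D_{\max}$, increasing $\delta$ degrades $W_\delta$, and the output of $W_{D_{\max}}$ is independent of the input. A *$W$-staircase* has levels in $[0,D_{\max}]$ and is required to satisfy (2) only for $V=W_{\delta_l}$. The corresponding supremum is $S_W(D)$. Clearly $S_W\ge S$.

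In the binary case ($q=2$), put $\bar a=1/2$ and
$$\varphi(a,\delta)=(1-2\delta)\,h'(a*\delta).$$
In the Gaussian case, put $\bar a=1$ and
$$\varphi(a,\delta)=\frac{\log e}2\cdot\frac{1-\delta}{(1-\delta)a+\delta}.$$
Both functions are nonincreasing in $\delta$. The second is also convex in $\delta$, for $a\in[0,1]$.

Given $\bar a=a_{-1}\ge a_0\ge\dots\ge a_K\ge0$, the *standard chain* is $U_k=(T_0,\dots,T_k)$, defined as follows. In the binary case, $X\to T_K\to\dots\to T_0$ is a cascade of binary symmetric channels with $\Pr(T_k\ne X)=a_k$. In the Gaussian case, $X=B(1)$ and $T_k=B(1-a_k)$ for a Brownian motion $B$. In both cases,
$$I_k(W_\delta)=\int_{a_k}^{a_{k-1}}\varphi(a,\delta)\,da.\tag{5}$$

### 6.2 The capacity theorem

**Theorem 4.** *In cases (H) and (G), $C(D)=S(D)=S_W(D)$. For each $R>C(D)$, there is a single physical channel which directly communicates $X$ within distortion $D$ and over which no stream code achieves rate $R$.*

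Two lemmas are needed.

**Lemma 2.** *Let $X$ be a fair bit in the binary case, or have any law with $EX^2\le1$ in the Gaussian case. Let $D_{\max}\ge\delta_0\ge\dots\ge\delta_K>0$. For every chain, there is a standard chain for which each $I_k(W_{\delta_k})$ is at least as large.*

*Proof.* Layers with $\delta_k=D_{\max}$ carry nothing, and are given $a_k=\bar a$. For the other layers, let $Z_k$ be the output of $W_{\delta_k}$, divided by $1-\delta_k$ in the Gaussian case. Let
$$G(a,\delta)=h(a*\delta)\qquad\text{or}\qquad G(a,\delta)=\tfrac12\log2\pi e\Big(a+\frac\delta{1-\delta}\Big),$$
so that $\partial G/\partial a=\varphi$. With $H$ denoting entropy or differential entropy, define $0\le a_k\le a_k'\le\bar a$ by
$$H(Z_k|U_k)=G(a_k,\delta_k),\qquad H(Z_k|U_{k-1})=G(a_k',\delta_k).$$
The conditional form of Mrs. Gerber's lemma [10], or of the entropy power inequality [11], states that the second equality implies $H(Z_{k-1}|U_{k-1})\ge G(a_k',\delta_{k-1})$. Hence $a_k'\le a_{k-1}$, and $I_k(W_{\delta_k})$ is at most the integral in (5). ∎

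**Lemma 3.** *Theorem 2 holds in case (G) for $V_k=W_{\delta_k}$ with $\delta_K>0$, and the supremum defining $\Psi$ may be restricted to standard chains.*

*Proof.* Only the filter changes. It copies the input until the energy of block $i$ would exceed $\ell_i$, and then outputs zeros to the end of the block. With i.i.d. input, it alters $o(n)$ of the first $n$ letters in expectation. The per-letter distortions have bounded second moments, so by the Cauchy–Schwarz inequality these letters contribute $o(n)$ to the expected distortion. The guarantee follows as before.

Inequality (4) is unchanged. Now $E\tilde X_T^2\le1$, so Lemma 2 bounds each of its summands. ∎

*Proof of Theorem 4.* *Step 1: $S=S_W$.* Take a $W$-staircase.

In case (H), apply an independent uniform permutation to the letters of $X$, and adjoin the permutation to every $U_l$. For the new chain, $I_l(V)$ is at least the average of the old $I_l$ over the channels obtained from $V$ by relabelling inputs and outputs with the same permutation. These channels average to $W_{d(V)}$. If $d(V)\le\delta_l$, convexity and degradedness give (2).

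In case (G), discard the layers of level zero. By Lemma 2, the chain may be taken to be standard. Let $d(V)\le\delta_l$, and let $F=B(1-a_l)-B(1-a_{l-1})$. The increment $F$ is independent of $U_{l-1}$, so
$$I_l(V)=H(F)-H(F|Y,U_{l-1}).$$
This is at least its value for jointly Gaussian variables with the same covariances. Since $E[B(s)|X]=sX$, one has $\mathrm{Cov}(B(s),Y)=s\,\mathrm{Cov}(X,Y)$. Up to a scaling of $Y$, the covariances are therefore those produced by $W_{1-r^2}$, where $r$ is the correlation coefficient of $X$ and $Y$. As $1-r^2\le d(V)\le\delta_l$, (2) follows.

*Step 2: $C\ge S$.* In case (H) this is Theorem 1.

In case (G), fix $\zeta\in(0,1)$. Let $[x]$ be obtained by clipping $x$ to a large interval and rounding to a fine grid, so that
$$|[x]-[y]|\le|x-y|+\zeta,\qquad E(X-[X])^2\le\zeta^2.$$
Given a letter $\hat x$, draw $X$ conditionally on $[X]=\hat x$, feed it to the box, and output $[Y]$. This is a finite physical channel. It directly communicates $[X]$ within squared error $(\sqrt D+\zeta)^2$.

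A test channel for $[X]$ with distortion $\delta\le1$ is a test channel for $X$ with distortion at most $\delta+3\zeta$. A staircase for $X$ therefore becomes a staircase for $[X]$ when each level $\delta_l$ is replaced by $(\delta_l-3\zeta)^+$. Apply Theorem 1 and let $\zeta\to0$.

*Step 3: the converse.* Fix $\theta$, $K$, $\eta>0$ and $D'$ with $\eta+\theta^{K+1}<D'<D$. For $x\ge\eta$, let $\mathbb D(x)$ be the set of vectors $\delta$ with
$$D_{\max}\ge\delta_0\ge\dots\ge\delta_K\ge\eta,\qquad\sum_k\pi_k\delta_k\le x.$$
For a chain $U$, put $f_U(\delta)=\sum_k\theta^kI_k(W_{\delta_k})$. Let $U$ range over all chains in case (H), and over finite mixtures of standard chains in case (G).

The $f_U$ form a convex set of continuous functions. Each is convex, because $W_\delta$ is affine in $\delta$ in case (H), and by (5) in case (G). By Theorem 2 or Lemma 3, each $\delta\in\mathbb D(D')$ yields a channel on which no rate above $\sup_Uf_U(\delta)$ is achieved.

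Fix $U$, and let $v(x)=\theta\min_{\mathbb D(x)}f_U$. It will be shown that
$$v(D')\le S_W(D'-\eta-\theta^{K+1}).\tag{6}$$
The function $v$ is convex and nonincreasing, and $v(D_{\max})=0$. Let $-b$ be the slope of a supporting line at $D'$. If $b=0$, then $v(D')=0$ and (6) holds.

If $b>0$, put $\delta_{K+1}=\eta$. For $k=K,\dots,0$ in turn, choose $\delta_k\in[\delta_{k+1},D_{\max}]$ with
$$I_k(W_{\delta_k})=b(\delta_k-\delta_{k+1}).$$
The intermediate value theorem permits this, since $I_k(W_{D_{\max}})=0$. With the levels $\delta_k-\eta$, the chain $U$ is a $W$-staircase of slope $b$.

Let $x=\sum_k\pi_k\delta_k$. Summation by parts gives
$$\theta f_U(\delta)+bx=b\big(\delta_0+\theta^{K+1}(\delta_K-\eta)\big).$$
By the supporting line,
$$v(D')\le v(x)+b(x-D')\le b(\delta_0+\theta^{K+1}-D').$$
The staircase has height $\delta_0-\eta$, so this proves (6).

By (6) and the minimax theorem, some $\delta\in\mathbb D(D')$ satisfies
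$$\sup_Uf_U(\delta)\le\theta^{-1}S_W(D'-\eta-\theta^{K+1}).$$
Take $\theta$ close to 1, then $K$ large, $\eta$ small and $D'$ close to $D$. By continuity, the right side falls below any given $R>S_W(D)$. ∎

### 6.3 Evaluation

For $b>0$, let $\Delta_b$ be the solution on $[0,\bar a]$ of
$$b\,\Delta'(a)=\varphi(a,\Delta(a)),\qquad\Delta(0)=0.\tag{7}$$

In the binary case, $0\le\varphi(a,\delta)\le(1-2\delta)h'(a)$ and $h'$ is integrable. Hence a solution exists and stays below $1/2$. It is unique because $\varphi$ is nonincreasing in $\delta$.

In the Gaussian case, (7) is a linear equation for the inverse function, whose solution is
$$a=\beta\int_0^\Delta e^{\beta(\Delta-t)}\frac t{1-t}\,dt,\qquad\beta=2b\ln2.\tag{8}$$
In both cases $\Delta_b$ is continuous and strictly increasing.

**Theorem 5.** *For fair bits with Hamming distortion, and for the unit Gaussian source with squared error,*
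$$C(D)=\sup_{b>0}\ b\big(\Delta_b(\bar a)-D\big).$$

*Proof.* By Theorem 4, it suffices to show that the heights of $W$-staircases of slope $b$ have supremum $\Delta_b(\bar a)$.

Take such a staircase, and discard its layers of level zero. By Lemma 2, there are $a_l$ with
$$b(\delta_l-\delta_{l+1})\le\int_{a_l}^{a_{l-1}}\varphi(a,\delta_l)\,da.$$
It is claimed that $\delta_l\le\Delta_b(a_{l-1})$. This is clear for $l=L+1$. Suppose that it holds for $l+1$ and fails for $l$. Then $\varphi(a,\delta_l)\le\varphi(a,\Delta_b(a))$ on $[a_l,a_{l-1}]$. By (7),
$$\delta_l\le\delta_{l+1}+\Delta_b(a_{l-1})-\Delta_b(a_l)\le\Delta_b(a_{l-1}),$$
which is a contradiction. Hence $\delta_0\le\Delta_b(\bar a)$.

Conversely, put $s=\Delta_b(\bar a)/(L+2)$, $\delta_l=(L+1-l)s$ and $a_l=\Delta_b^{-1}(\delta_l)$. On $[a_l,a_{l-1}]$ one has $\varphi(a,\delta_l)\ge\varphi(a,\Delta_b(a))$. By (5) and (7), the standard chain satisfies $I_l(W_{\delta_l})\ge bs$. This is a $W$-staircase, and its height tends to $\Delta_b(\bar a)$ as $L\to\infty$. ∎

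**Corollary 1.** *For fair bits with Hamming distortion and $0<D<1/2$,*
$$\frac{(1-\sqrt{2D})^2}{2\ln2}\le C(D)\le(1-\sqrt{2D})^2.$$
*As $D\to1/2$, $C(D)/R_X(D)\to1/4$. As $D\to0$,*
$$C(D)=1-\sqrt{8D/\ln2}+o(\sqrt D).$$

*Proof.* Put $\alpha=1-2a$ and $z=1-2\Delta_b(a)$. Equation (7) becomes
$$-\frac{d}{d\alpha}\frac1z=\frac1{bz}\log\frac{1+\alpha z}{1-\alpha z},\qquad z=1\text{ at }\alpha=1.$$
Hence
$$\Delta_b(1/2)=\frac{\Lambda_b}{2(b+\Lambda_b)},\qquad \Lambda_b=\int_0^1\frac1z\log\frac{1+\alpha z}{1-\alpha z}\,d\alpha.$$
The integrand increases with $z$, from $2\alpha/\ln2$ at $z=0$ to $\log\frac{1+\alpha}{1-\alpha}$ at $z=1$. Thus $1/\ln2\le\Lambda_b\le2$. For a constant $\Lambda$,
$$\sup_b\ b\Big(\frac \Lambda{2(b+\Lambda)}-D\Big)=\frac \Lambda2(1-\sqrt{2D})^2.$$
This gives the two bounds.

Only $b<(1-2D)/D$ can give a positive value in Theorem 5. As $b\to0$, the differential equation shows that $z\to0$ for each $\alpha<1$, so $\Lambda_b\to1/\ln2$ by dominated convergence. The lower bound is therefore asymptotically exact as $D\to1/2$. It is asymptotic to $(1-2D)^2/(8\ln2)$, while $1-h(D)\sim(1-2D)^2/(2\ln2)$.

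For small $D$, integrate the derivative of $h(a*\Delta_b(a))$ over $[0,1/2]$ and use (7). This gives
$$b\Delta_b(1/2)=1-\frac{\kappa_b}b,\qquad\kappa_b=\int_0^{1/2}(1-2a)(1-2\Delta_b)\,h'(a*\Delta_b)^2\,da.$$
Since $\Delta_b\le1/b$, dominated convergence shows that, as $b\to\infty$,
$$\kappa_b\to\int_0^{1/2}(1-2a)h'(a)^2\,da=\frac2{\ln2}.$$
The last integral is evaluated by parts. Now $1-C(D)=\inf_b(\kappa_b/b+bD)$. Bounded values of $b$ do not matter as $D\to0$, because $\Lambda_b\le2$ gives $\kappa_b/b\ge2/(b+2)$. The infimum is therefore asymptotic to $2\sqrt{2D/\ln2}$. ∎

**Corollary 2.** *For the unit Gaussian source with squared error and $0<D<1$,*
$$C(D)\ge\tfrac12\log\tfrac1D-\tfrac12(1-D)\log e.$$
*As $D\to0$, $C(D)=\frac12\log\frac1{eD}+o(1)$.*

*Proof.* Put $u_\beta=\beta\Delta_b(1)$, so that $C(D)=\frac{\log e}2\sup_\beta(u_\beta-\beta D)$. In (8), take $a=1$ and use $t\le t/(1-t)\le t/(1-\Delta)$. The result is
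$$1+\beta\le e^{u_\beta}\le1+\beta+u_\beta.$$
The left inequality at $\beta=1/D-1$ gives the first claim.

The two inequalities show that $u_\beta$ is bounded for bounded $\beta$, and that $u_\beta=\ln\beta+o(1)$ as $\beta\to\infty$. The second claim follows, since $\sup_\beta(\ln\beta-\beta D)=\ln(1/D)-1$. ∎

### 6.4 Comments

A box which delivers fair bits within distortion $0.11$ carries about $0.50$ bits per use with block codes. Its streaming capacity lies between $0.20$ and $0.29$.

At high resolution, a Gaussian pipe of distortion $D$ yields a bit pipe which is just sufficient to describe the same source within distortion $eD$.

## 7. Generalization to the unicast multi-user setting

There are $N$ users, and independent i.i.d. sources $X_{ij}$ are to be sent from user $i$ to user $j$. Each source is finite or of type (G). The medium is physical, and satisfies (1) on each link, with level $D_{ij}$, when all the sources are applied together. Encoders do not observe the outputs of the medium. Let $S_{ij}$ be the function $S$ of link $ij$.

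**Theorem 6.** *Independent streams can be delivered simultaneously at all rates $R_{ij}<S_{ij}(D_{ij})$. If $X_{ij}$ is of type (H) or (G), no rate $R_{ij}>S_{ij}(D_{ij})$ can be guaranteed.*

*Proof.* Use the code of Theorem 1, or of Step 2 of Theorem 4, on each link, with independent randomness. The inputs of the other links are then i.i.d. and independent of the code on link $ij$. Absorbing them into the medium makes link $ij$ a physical channel satisfying (1). A union bound over the links proves the first claim.

For the second, take a medium of non-interacting links, with the channel of Theorem 4 on link $ij$. Include the other streams in $\Sigma$. The other outputs seen by user $j$ then carry no information about stream $ij$, and Theorem 4 applies. ∎

## 8. Other applications

An unbounded code of rate $R$ and distance $\varepsilon$ [3] is a deterministic binary stream code which, for all large $n$, recovers the first $\lfloor nR\rfloor$ bits whenever fewer than $\varepsilon n/2$ of the first $n$ symbols are wrong.

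Add a shared sequence of fair bits to the output of such a code, and subtract it at the receiver. The channel input is then i.i.d. uniform, so the resulting code achieves rate $R$ over $\mathbb A(\omega)$ for every $D<\varepsilon/2$. By Corollary 1, every unbounded code with $0<\varepsilon<1$ satisfies
$$R\le C(\varepsilon/2)\le(1-\sqrt\varepsilon)^2.$$
As $\varepsilon\to0$, the sharper bound $R\le1-2\sqrt{\varepsilon/\ln2}+o(\sqrt\varepsilon)$ holds. These bounds are not claimed to be tight for deterministic codes.

## 9. Discussion and recapitulation

A black box with a distortion guarantee is worth $R_X(D)$ bits per use when the decoding time is known in advance. When the box is run once, without feedback, and bits must be delivered in order at all times, it is worth strictly less, for every finite i.i.d. source and $0<D<D_{\max}$. The exact value has been found for uniform sources with Hamming distortion and for the Gaussian source with squared error.

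Whether $C(D)=S(D)$ for every finite source is not settled here. The converse requires the worst test channels at different distortion levels to be degraded versions of one another, and this has been established only in the two cases above.
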